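# POLYLOGARITHMIC ORACLE COMPLEXITY IN FIXED DIMENSION FOR NONSMOOTH OPTIMIZATION WITH AN UNKNOWN ANALYTIC INVEXITY KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study constrained minimization problems that are star-shaped along the trajectories of an unknown real analytic vector field. This means that the flow of the field preserves feasibility and reduces the optimality gap exponentially. The objective and the feasible set need only be Borel measurable. Given a feasible cube, a bound on the gap over this cube, and quantitative analyticity bounds, a randomized algorithm finds a feasible $\varepsilon$-optimal point in $\mathbb R^n$ with $(\log(1/\varepsilon))^{O(n)}$ membership and value queries, the constant factor depending on $n$ and on these data. Only oracle calls are counted. The result covers bounded problems that become convex, or star-convex on a star-shaped set, after an unknown analytic change of variables. It also covers locally Lipschitz problems that are invex, in terms of convexificators, with an analytic kernel. If only finitely many derivatives of the field are bounded, the number of queries needed can be a power of $1/\varepsilon$, already in the plane.

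**Key words:** *nonsmooth optimization, star-shaped set, invexity, hidden convexity, convexificator, oracle complexity*

**Mathematics Subject Classification:** *90C26, 90C56, 90C60*

## 1 Introduction

In [14], Lasserre showed that, under Slater's condition and a nondegeneracy assumption, the KKT conditions characterize the minimizers of a differentiable convex function over a convex set even when the constraint functions are not convex. Kabgani and Soleimani-damaneh [11] removed the convexity of the set and the continuity of the data. Using the notions of Ewing [4] and the convexificators of Jeyakumar and Luc [10], they proved that a KKT point is optimal if the feasible set is locally star-shaped and the objective is semilocally convex at that point. In another direction, Hanson [8] replaced the direction $\bar x-x$ by a general vector field, now called an invexity kernel.

These results recognize a solution. They do not say whether the same geometry allows one to find it. For convex problems, the number of membership and value queries needed is polynomial in the dimension and in $\log(1/\varepsilon)$ [6, 16]. The closest result to ours is due to Lee and Valiant [15], who obtained such a bound for unconstrained measurable star-convex functions. First-order methods have been analyzed for quasar-convex functions [9], for invex problems with a known kernel [1], and under hidden convexity [5]. They need regular data, and without further growth conditions their bounds are polynomial in $1/\varepsilon$. Some restriction on the geometry is unavoidable. Every differentiable function whose stationary points are global minimizers is invex [2], and linear optimization over star-shaped sets is NP-hard if the center need not be optimal [3].

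Here we show that analyticity of the kernel suffices for a polylogarithmic query bound in each fixed dimension. The algorithm is given a feasible cube and a few numerical bounds, but not the kernel. The objective may be discontinuous, and the feasible set may be a thin curved filament with an arbitrary Borel cross-section. To our knowledge, no such bound was available even for nonsmooth convex problems written in unknown analytic coordinates. We also show that bounds on finitely many derivatives cannot replace analyticity. Unlike the bounds in [15, 16], ours is exponential in the dimension. As in [18], we count queries and not arithmetic operations.

The algorithm maintains convex sets of candidate vector fields and a small curved box that lies mostly in the feasible set. It moves the box along candidate fields. If feasible mass is lost, a fixed fraction of the candidates can be discarded. Otherwise the box advances or a certain product of Jacobians grows, and the latter cannot go on for long. Obtaining cuts from smoothed derivatives is in the spirit of [15]. The use of flow coordinates chosen by large Jacobian minors goes back to Nagel, Stein and Wainger [17].

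Section 2 fixes notation. Section 3 introduces analytic kernels and relates them to star-shaped problems and convexificators. Section 4 develops the algorithm. Section 5 proves the upper and lower complexity bounds, and Section 6 contains concluding remarks.

## 2 Preliminaries

We consider the problem

$$\min f(x)\quad s.t.\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{2.1}$$

with Borel functions $f,g_i:\mathbb R^n\to\mathbb R$. Its feasible set $K$ is nonempty, and $f^*:=\inf_K f$ is assumed finite. A *query* at $x\in\mathbb R^n$ reveals whether $x\in K$ and, if so, the value $f(x)$. Algorithms may be randomized and may compute freely with real numbers between queries. A point $x\in K$ is *$\varepsilon$-optimal* if $f(x)\le f^*+\varepsilon$.

The norm $\|\cdot\|$ is always the maximum norm, or the operator norm it induces. We write $\mathbb D(a)$ for the closed complex polydisc $\{z:\|z\|\le a\}$. For $S\subseteq\mathbb R^n$, put

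$$S_\rho:=\{z\in\mathbb C^n:\ \|z-x\|<\rho\ \text{ for some }x\in S\}.$$

A holomorphic map is called *real* if it takes real values at real points.

**Definition 2.1.** [4, 11] The set $K$ is *locally star-shaped* at $\bar x\in K$ if, for each $x\in K$, the point $\bar x+\lambda(x-\bar x)$ is in $K$ for all small $\lambda>0$. In that case $f$ is *semilocally convex* at $\bar x$ if, for each $x\in K$ and all small $\lambda>0$,

$$f(\bar x+\lambda(x-\bar x))\le f(\bar x)+\lambda\big(f(x)-f(\bar x)\big).$$

If both properties hold for all $\lambda\in[0,1]$, we say that Problem (2.1) is *star-shaped* at $\bar x$.

**Definition 2.2.** [10] A closed set $\partial^*h(x)\subseteq\mathbb R^n$ is an *upper convexificator* of $h$ at $x$ if

$$\liminf_{t\downarrow0}\frac{h(x+td)-h(x)}t\le\sup_{\zeta\in\partial^*h(x)}\langle\zeta,d\rangle,\qquad\forall d\in\mathbb R^n .$$

Besides Cauchy's estimates, the Schwarz lemma and the three lines theorem, we use two classical inequalities.

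- *Grünbaum's inequality* [7]. A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.
- *Hoeffding's inequality.* The average of $k$ independent copies of a real random variable of modulus at most $B$ differs from its expectation by more than $t$ with probability at most $2\exp(-kt^2/(2B^2))$.

## 3 Analytic Kernels and Star-shaped Problems

**Definition 3.1.** A $C^1$ vector field $\eta$, defined near $K$, is a *kernel* of Problem (2.1) if every solution of $\dot x=\eta(x)$ with $x(0)\in K$ exists for all $t\ge0$ and satisfies

$$x(t)\in K,\qquad f(x(t))-f^*\le e^{-t}\big(f(x(0))-f^*\big). \tag{3.1}$$

It is a *$(\rho,M)$-kernel* if, in addition, it is real holomorphic on $K_\rho$ with $\|\eta\|\le M$ there.

Suppose $K$ is bounded and a kernel is real analytic near $cl\,K$. By compactness, it is then a $(\rho,M)$-kernel for some $\rho$ and $M$.

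**Theorem 3.1.** *Let $K$ be bounded, and let $\bar x$ be an optimal solution of (2.1). Let $H$ be a real analytic diffeomorphism from a neighborhood of $cl\,K$ onto an open subset of $\mathbb R^n$. If the problem of minimizing $f\circ H^{-1}$ over $H(K)$ is star-shaped at $H(\bar x)$, then (2.1) has a $(\rho,M)$-kernel for some $\rho$ and $M$.*

*Proof.* The field $\eta(x):=H'(x)^{-1}(H(\bar x)-H(x))$ is real analytic near $cl\,K$. Its trajectories satisfy

$$H(x(t))=H(\bar x)+e^{-t}\big(H(x(0))-H(\bar x)\big).$$

Hence (3.1) is Definition 2.1 with $\lambda=e^{-t}$. □

**Remark 3.1.** When $H$ is the identity, we may take $\rho=\operatorname{diam}K$ and $M=2\rho$. This is the setting of [11, Theorem 5.4] with the segment conditions required on all of $[0,1]$; the KKT condition of that theorem supplies the optimality of $\bar x$.

Theorem 3.1 also covers geodesically convex problems with bounded feasible set and attained minimum, for any complete analytic metric of nonpositive curvature on $\mathbb R^n$. In that case $H$ is the inverse of the exponential map at $\bar x$.

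The next result derives (3.1) from Hanson's inequalities [8], written with convexificators.

**Theorem 3.2.** *Let $f$ and the $g_i$ be locally Lipschitz, and let $\bar x$ be an optimal solution of (2.1). Let $\eta$ be real holomorphic and bounded by $M$ on $K_\rho$. Assume that each $h\in\{f,g_1,\dots,g_m\}$ has, at each real $x\in K_\rho$, an upper convexificator with*

$$\sup_{\zeta\in\partial^*h(x)}\langle\zeta,\eta(x)\rangle\le h(\bar x)-h(x).$$

*Then $\eta$ is a $(\rho,M)$-kernel of (2.1).*

*Proof.* Consider a trajectory with $x(0)\in K$. As $h$ is locally Lipschitz, the lower right derivative of $h(x(t))$ equals the lower Dini derivative of $h$ at $x(t)$ in the direction $\eta(x(t))$. So the locally Lipschitz function $e^t(h(x(t))-h(\bar x))$ has a nonpositive derivative almost everywhere. This gives

$$h(x(t))\le e^{-t}h(x(0))+(1-e^{-t})h(\bar x).$$

Hence (3.1) holds as long as the trajectory exists. A trajectory starting in $K$ exists at least for time $\rho/(2M)$, so it exists for all $t\ge0$. □

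Definition 3.1 itself imposes no continuity on the data.

**Example 3.1.** Let $E\subseteq\mathbb R$ be a nonempty bounded Borel set, $\theta:\mathbb R\to[1,2]$ a Borel function, $\gamma:\mathbb R\to\mathbb R$ a smooth function, and $\mu\ge1$. For $x_2>0$ put $w(x):=(x_1-\gamma(x_2))/x_2^{\mu}$. Define

$$K:=\{(\gamma(0),0)\}\cup\{x\in\mathbb R^2:\ 0<x_2\le2,\ w(x)\in E\}.$$

Let $f(x):=x_2\,\theta(w(x))$ for $x_2>0$, and $f(x):=0$ otherwise. Along the field

$$\eta(x):=\big(-x_2\gamma'(x_2)-\mu(x_1-\gamma(x_2)),\ -x_2\big), \tag{3.2}$$

the function $w$ is constant and $x_2(t)=e^{-t}x_2(0)$. Hence $\eta$ is a kernel, and it is analytic if $\gamma$ is.

## 4 Tracking an Invariant Set

This section solves the following search problem. Let $N\ge2$, and let $\ell$ be an integer larger than a sufficiently large constant $\ell_0(N)$. All inequalities between functions of $\ell$ below are meant for such $\ell$. We can query membership in a Borel set $C\subseteq\mathbb R^N$ with two properties:

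- **(H1)** $C$ contains the cube $[-e^{-\ell},e^{-\ell}]^N$.
- **(H2)** There is a real holomorphic field $Y$ on the complex neighborhood $C_1$, with $\|Y\|\le1$ and first component equal to $1$, whose forward flow maps $C$ into $C$.

The field $Y$ is unknown. The task is to find a point of $C$ whose first coordinate is at least $\ell$. Fix

$$R:=\ell^{22},\qquad\sigma:=\ell^{-23},\qquad\Gamma:=\ell^{70N},\qquad s_0:=\frac1{200N}.$$

Let $Q:=[-1,1]^N$, and consider the probability density

$$\omega(u):=\prod_{i=1}^N\max\{1-|u_i|,0\}.$$

The *mass* of a continuous map $\Phi:Q\to\mathbb R^N$ is

$$W(\Phi):=\int_Q\mathbf 1_C(\Phi(u))\,\omega(u)\,du .$$

The flow of a field $Z$ is denoted by $\varphi^Z_\tau$. Although $C$ is only measurable, the mass can be differentiated along flows.

**Lemma 4.1.** *Let $\Phi$ be smooth near $Q$, with invertible derivative. Let $Z$ be a smooth field near $\Phi(Q)$, and put $\xi:=(\Phi')^{-1}(Z\circ\Phi)$. Then*

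$$\frac d{d\tau}\Big|_{\tau=0}W(\varphi^Z_\tau\circ\Phi)=-\int_Q\mathbf 1_C(\Phi(u))\operatorname{div}(\omega\xi)(u)\,du .$$

*Proof.* For small $|\tau|$ we have $\varphi^Z_\tau\circ\Phi=\Phi\circ\varphi^\xi_\tau$ on $Q$. A change of variables gives

$$W(\varphi^Z_\tau\circ\Phi)=\int\mathbf 1_C(\Phi(u))\,\omega(\varphi^\xi_{-\tau}(u))\det(\varphi^\xi_{-\tau})'(u)\,du,$$

where the integral is over a fixed neighborhood of $Q$. The integrand is Lipschitz in $\tau$, uniformly in $u$. For almost every $u$, its derivative at $\tau=0$ is $-\mathbf 1_C(\Phi(u))\operatorname{div}(\omega\xi)(u)$. Dominated convergence completes the proof. □

The next lemma says that a bounded family of holomorphic functions is almost constant, relative to its size, near most real points. The number of functions in the family plays no role. For one polynomial and Gaussian measure, comparisons of successive derivatives of this kind are due to Kane [12] and Kelley and Meka [13].

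**Lemma 4.2.** *Let $d\ge7$ be an integer, and let $1\le\lambda\le R/(20N)$. Let $\mathcal F$ be a family of real holomorphic functions near $\mathbb D(R)$, bounded by $1$ on $\mathbb D(R)$. Put $m(u):=\sup_{F\in\mathcal F}|F(u)|$, and assume $m(0)\ge e^{-d}$. Then there is a set $E\subseteq Q$ of measure at most $2^{N+2}Nd^5/\lambda$ such that*

$$|F(c+z)-F(c)|\le\frac{m(c)}{50},\qquad\forall\Big(F\in\mathcal F,\ c\in Q\setminus E,\ z\in\mathbb D\big(\tfrac1{100N\lambda}\big)\Big).$$

*Proof.* Let $p_F$ be the Taylor polynomial of $F$ of degree $d$ at $0$. Cauchy's estimates give $|F-p_F|\le(2/R)^d$ on $\mathbb D(2)$. Define

$$m_j(u):=\sup_{F\in\mathcal F,\ |\alpha|=j}|\partial^\alpha p_F(u)|,$$

$$E:=\{u\in Q:\ m_{j+1}(u)>\lambda m_j(u)\text{ for some }j<d\}.$$

Fix $j<d$ and a line parallel to the $i$th axis. The restrictions to this line of the polynomials $\partial^\alpha p_F$ with $|\alpha|=j$ form a bounded set of univariate polynomials of degree at most $d$. From the closure of this set, choose a basis $q_1,\dots,q_h$ of its span with determinant of maximal modulus. Then $h\le d+1$ and $|q_k|\le m_j$ on the line. By Cramer's rule, every member of the set is a combination of the $q_k$ with coefficients in $[-1,1]$.

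At points whose distance from all complex roots of $q_k$ is at least $d(d+1)/\lambda$, we have $|q_k'|\le\lambda|q_k|/(d+1)$. Therefore $|\partial_i\partial^\alpha p_F|\le\lambda m_j$ holds for all $F$ and all $|\alpha|=j$, outside a subset of the line of length at most

$$2d^2(d+1)^2/\lambda\le8d^4/\lambda .$$

Fubini's theorem and a sum over $i$ and $j$ give the bound on the measure of $E$.

Now let $c\in Q\setminus E$. Then $m_j(c)\le\lambda^jm_0(c)$ for $j\le d$, so

$$|p_F(c+z)-p_F(c)|\le m_0(c)\sum_{j=1}^d\frac{(N\lambda\|z\|)^j}{j!}. \tag{4.1}$$

Taking $z=-c$ gives $e^{-d}\le m_0(0)\le e(N\lambda)^dm_0(c)$. Consequently

$$(2/R)^d\le e\,(e/10)^d\,m_0(c)\le m_0(c)/1000 .$$

Thus $m(c)\ge0.999\,m_0(c)$. For $\|z\|\le1/(100N\lambda)$, inequality (4.1) now yields

$$|F(c+z)-F(c)|\le(e^{0.01}-1+0.002)\,m_0(c)\le m(c)/50.\qquad\square$$

We next describe the two kinds of objects that the algorithm maintains.

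**Definition 4.1.** A *node* is a point $p\in\frac1{100}\mathbb Z^N$. A *candidate* at $p$ is a real polynomial field of degree at most $\ell^3$, with first component $1$, whose norm is at most $2$ on $p+\mathbb D(1/4)$.

The candidates at $p$ form a convex body $P_p^0$ in an affine space of dimension $\nu\le\ell^{4N}$. The algorithm keeps a convex body $P_p\subseteq P_p^0$, initially $P_p^0$. If $X_p$ is the centroid of $P_p$, the elements of

$$\Theta_p:=X_p+\frac1{\nu+1}(P_p-X_p)$$

are called *probes*.

A candidate $X$ satisfies $\|X'\|\le16$ on $p+\mathbb D(1/8)$. So for $z\in p+\mathbb D(1/16)$ and complex $\tau$ with $|\tau|\le2s_0$, the flow $\varphi^X_\tau(z)$ is defined and holomorphic. It stays in $p+\mathbb D(1/8)$, and

$$\|\varphi^X_\tau(z)-z\|\le2|\tau|,\qquad\|(\varphi^X_\tau)'(z)\|\le2,\qquad|\det(\varphi^X_\tau)'(z)|\ge\tfrac12 . \tag{4.2}$$

**Definition 4.2.** A *chart* at $p$ is a real holomorphic map $\Phi$ from a neighborhood of $\mathbb D(2R)$ to $\mathbb C^N$ such that $\|\Phi(0)-p\|\le1/50$ and $\|\Phi-\Phi(0)\|\le1/100$ on $\mathbb D(2R)$. It need not be injective.

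Put $J[\Phi]:=\det\Phi'$. Let $A_i[\Phi,Z]$ be the determinant obtained from $\Phi'$ by replacing its $i$th column by $Z\circ\Phi$.

Let $X,Z$ be candidates and $|\tau|\le2s_0$. By Cauchy's estimates and (4.2), the entries of $(\varphi^X_\tau\circ\Phi)'$ have modulus at most $1/R$ on $\mathbb D(R)$. Cramer's rule gives $\Phi'\,(A_i[\Phi,Z])_i=J[\Phi]\,(Z\circ\Phi)$, and the first component of $Z$ is $1$. Hence, on $\mathbb D(R)$,

$$|A_i[\varphi^X_\tau\circ\Phi,Z]|\le1,\qquad|J[\Phi]|\le\max_i|A_i[\Phi,Z]| . \tag{4.3}$$

Define the set of *scales*

$$\mathcal S:=\{s_0(1+\ell^{-5})^{-j}:\ j=0,1,\dots,\ell^8\}.$$

For $s\in\mathcal S\cup\{0\}$, consider the family

$$\mathcal A_s[\Phi]:=\{A_i[\varphi^X_\tau\circ\Phi,Z]:\ 1\le i\le N,\ \ X,Z\in\Theta_p,\ \ 0\le\tau\le s\}.$$

**Definition 4.3.** A chart $\Psi$ at $p$ is *regular* if the family $\mathcal F=\{J[\Psi]\}$ and each of the families $\mathcal F=\mathcal A_s[\Psi]$, $s\in\mathcal S\cup\{0\}$, satisfy

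$$|F(u)-F(0)|\le\tfrac1{10}\sup_{\tilde F\in\mathcal F}|\tilde F(0)|,\qquad\forall F\in\mathcal F,\ \forall u\in\mathbb D(2).$$

The following procedure is called an *attempt*. All random draws are independent, and ties are broken lexicographically.

**Algorithm 4.1.** Start with $\Phi(u):=e^{-\ell}u$ and perform $200N(\ell+1)$ *stages*. At the beginning of a stage, let $p$ be a node nearest to $\Phi(0)$ and set a clock to $0$. The stage consists of *rounds* of the following form.

*Step 1 (localization).* Draw $c\in\sigma\mathbb Z^N$ with probability $\sigma^N\omega(c)$, and put $\Psi(u):=\Phi(c+\sigma u)$. If $\Psi$ is not regular, abandon the attempt.

*Step 2 (scale).* Put

$$v:=|J[\Psi](0)|,\qquad a_s:=\max\{|F(0)|:F\in\mathcal A_s[\Psi]\}.$$

From now on, $s$ denotes the largest scale with $s\,a_s\le\Gamma^2v$.

*Step 3 (move).* Choose a probe $X$, a duration $t\in[0,s]$ and a map $\Phi^+$ as follows.

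(a) If $s=s_0$, take $X:=X_p$, $t:=s_0$ and $\Phi^+:=\varphi^X_t\circ\Psi$.

(b) If $s<s_0$ and $a_s\ge\Gamma a_0$, choose $i,X,Z,t$ with $|A_i[\varphi^X_t\circ\Psi,Z](0)|=a_s$. Take $\Phi^+:=\varphi^X_t\circ\Psi$.

(c) If $s<s_0$ and $a_s<\Gamma a_0$, choose $i,X$ with $|A_i[\Psi,X](0)|=a_0$, and put $t:=s/R^2$. Draw $b\in[-1,1]$ with density $1-|b|$, and take

$$\Phi^+(u):=\varphi^X_{t(1+u_i)}\big(\Psi(u^b)\big),$$

where $u^b$ is $u$ with its $i$th coordinate replaced by $b$.

In cases (a) and (b), put $T:=t$. In case (c), let $T:=t(1+U)$, where $U$ has the same law as $b$. Set $q(\tau):=\Pr(T>\tau)$. In all cases $0\le T\le s$.

*Step 4 (test).* Write $\Psi_\tau:=\varphi^X_\tau\circ\Psi$. For a real holomorphic field $Z$ near $p+\mathbb D(1/4)$, define

$$\xi_{Z,\tau}:=(\Psi_\tau')^{-1}(Z\circ\Psi_\tau),$$

$$G_Z(\tau,u):=-2^Ns\,q(\tau)\,\mathbf 1_C(\Psi_\tau(u))\operatorname{div}(\omega\xi_{Z,\tau})(u).$$

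Draw $\ell^{300N}$ points $(\tau,u)$ uniformly from $[0,s]\times Q$ and query the points $\Psi_\tau(u)$. Let $\hat I(Z)$ be the sample average of $G_Z$. It is a known linear function of $Z$.

If $\hat I(X)<-\ell^{-3}$, end the attempt with a *cut*: replace $P_p$ by

$$\{Z\in P_p:\ \hat I(Z)\ge-\ell^{-3}\}.$$

If this set has volume zero, replace $P_p$ by $P_p^0$ instead.

*Step 5 (update).* Put $\Phi:=\Phi^+$ and add $t$ to the clock. End the stage if $s\ge\ell^{-3}$ and the clock is at least $s_0$.

After the last stage, draw $u$ with density $\omega$ and query $\Phi(u)$. The attempt is a *success* if $\Phi(u)\in C$.

Step 1 shrinks the chart in every round. The next lemma shows that moves (b) and (c) more than compensate for this. It uses neither (H1) nor (H2).

**Lemma 4.3.** *An attempt is well defined and has fewer than $\ell^2$ rounds. In every round, $\Phi$ and $\Psi$ are charts at $p$, and $|J[\Phi](0)|$ and $|J[\Psi](0)|$ are at least $e^{-\ell^2}$. All nodes used satisfy $\|p\|\le7\ell$. After the last stage, every point of $\Phi(Q)$ has first coordinate at least $\ell$.*

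*Proof.* For a chart $\Phi$ at $p$, define the potential

$$\Pi:=\Big(\min_{u\in Q}|J[\Phi](u)|\Big)\Big(\min_{u\in Q}\ \max_{i,\ Z\in\Theta_p}|A_i[\Phi,Z](u)|\Big).$$

By (4.3), whatever the probes are,

$$\big(\min_Q|J[\Phi]|\big)^2\le\Pi\le\min_Q|J[\Phi]|\le1 . \tag{4.4}$$

The initial map is a chart at $0$ with $\Pi\ge e^{-2N\ell}$. We prove by induction that, at the start of each round, fewer than $\ell^2-1$ rounds have been completed, $\Phi$ is a chart with $\|\Phi(0)-p\|\le1/60$, and $\Pi\ge e^{-\ell^2/2}$. Consider a round for which this holds.

*Position of the charts.* For $u\in\mathbb D(2R)$ we have $c+\sigma u\in\mathbb D(2)$. The Schwarz lemma therefore gives $\|\Psi(u)-\Phi(0)\|\le1/(100R)$, so $\Psi$ is a chart at $p$. By (4.2), in all three cases $\|\Phi^+-\Phi^+(0)\|\le3/R$ on $\mathbb D(2R)$. Moreover, $\Phi^+(0)=\varphi^X_t(z)$ for some $z$ with $\|z-\Phi(0)\|\le1/R$. Thus the center moves by at most $2t+1/R$, and its first coordinate increases by at least $t-1/R$.

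As long as the stage has not ended, its clock is at most $s_0+1/\ell$. Indeed, the clock is below $s_0$ after each of its rounds with $s\ge\ell^{-3}$, and the other rounds contribute at most $\ell^2\cdot\ell^{-3}$ in total. So if the stage continues, then

$$\|\Phi^+(0)-p\|\le\tfrac1{200}+2\big(s_0+\tfrac1\ell\big)+\tfrac{\ell^2}R\le\tfrac1{60}.$$

If a new stage begins, the new node is within $1/200$ of $\Phi^+(0)$.

*The scale.* Passing from $\Phi$ to $\Psi$ multiplies $J$ by $\sigma^N$ and each $A_i$ by $\sigma^{N-1}$. Hence

$$va_0\ge\sigma^{2N}\Pi,\qquad e^{-\ell^2}\le\sigma^N\Pi\le v\le a_0\le a_{s'}\le1\quad(s'\in\mathcal S). \tag{4.5}$$

The smallest scale is below $e^{-\ell^3/2}\le v$. So the scale $s$ in Step 2 exists.

Suppose $s<s_0$, and let $s':=(1+\ell^{-5})s$ be the next scale. For any probes $X,Z$, the function $g(\tau):=A_i[\varphi^X_\tau\circ\Psi,Z](0)$ is bounded by $a_s$ on $[0,s]$ and by $1$ for $|\tau|\le2s_0$. Apply the three lines theorem to $g\big(s(1+\cosh\zeta)/2\big)$ on the strip $0\le\operatorname{Re}\zeta\le1$. For real $\zeta\in[0,1]$, it gives the bound

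$$a_s^{1-\zeta}\le a_se^{\ell^2\zeta}.$$

Every $\tau\in[s,s']$ corresponds to some $\zeta\le2\ell^{-5/2}$, so $a_{s'}\le2a_s$. Since $s'a_{s'}>\Gamma^2v$, we conclude that

$$s\,a_s\ge\Gamma^2v/4\qquad\text{whenever }s<s_0. \tag{4.6}$$

*Rounds that do not end a stage.* Case (a) always ends the stage. Let $\Pi^+$ be the potential of $\Phi^+$. In case (b), regularity and (4.2) give, on $Q$,

$$|J[\Phi^+]|\ge0.45\,v,\qquad|A_i[\Phi^+,Z]|\ge0.9\,a_s\ge0.9\,\Gamma a_0 .$$

In case (c), we use the identity $X\circ\varphi^X_\tau=(\varphi^X_\tau)'X$. It gives

$$J[\Phi^+](u)=t\,A_i[\Phi^+,X](u)=t\,\det(\varphi^X_{t(1+u_i)})'(\Psi(u^b))\;A_i[\Psi,X](u^b).$$

Hence $|A_i[\Phi^+,X]|\ge0.45\,a_0$ on $Q$. By (4.6) we have $s\,a_0\ge\Gamma v/4$, so

$$|J[\Phi^+]|\ge0.45\,t\,a_0\ge\frac{\Gamma v}{9R^2}\quad\text{on }Q.$$

In both cases, (4.5) and $N\ge2$ yield

$$\Pi^+\ge\frac{\Gamma va_0}{20R^2}\ge\frac{\ell^{24N-44}}{20}\,\Pi\ge e\,\Pi .$$

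*Rounds that end a stage.* In each of the three cases, $|J[\Phi^+]|\ge v/4$ on $Q$. Since $s\ge\ell^{-3}$, we have $a_0\le a_s\le\ell^3\Gamma^2v$. By (4.4) and (4.5), the potential at the new node satisfies

$$\Pi^+\ge\frac{v^2}{16}\ge\frac{va_0}{16\ell^3\Gamma^2}\ge\ell^{-190N}\,\Pi .$$

*End of the induction.* Suppose that $j$ of the completed rounds did not end a stage. Then

$$0\ge\log\Pi^+\ge j-2N\ell-200N(\ell+1)\cdot190N\log\ell\ge j-\ell^2/2 .$$

So $\Pi^+\ge e^{-\ell^2/2}$, and the number of completed rounds is at most $\ell^2/2+200N(\ell+1)<\ell^2-1$.

Finally, each stage ends with its clock in $[s_0,3s_0]$. The sum of all durations in a completed attempt thus lies between $\ell+1$ and $3(\ell+1)$, and the upper bound also holds for an interrupted one. The last two assertions of the lemma follow from the estimates on the motion of the center. □

Let $I(Z)$ denote the mean of $G_Z$ over $[0,s]\times Q$.

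**Lemma 4.4.** *In Step 4, conditionally on everything up to the choice of $\Psi$, the following hold.*

(i) *$I(X)=\mathbb E\,W(\Phi^+)-W(\Psi)$.*

(ii) *For each fixed $Z\in P_p$, $\ \Pr\big(|\hat I(Z)-I(Z)|>\ell^{-3}/2\big)\le e^{-\ell}$.*

(iii) *If $\|Z\|\le e^{-\ell^3}$ on $p+\mathbb D(1/4)$, then $|I(Z)|$ and $|\hat I(Z)|$ are at most $\ell^{-3}/10$.*

(iv) *If (H2) holds and $C$ meets $p+\mathbb D(1/4)$, then $I(Y)\ge0$.*

*Proof.* By Cramer's rule, the components of $\xi_{Z,\tau}$ are $A_i[\Psi_\tau,Z]/J[\Psi_\tau]$. Regularity and (4.2) give $|J[\Psi_\tau]|\ge0.45\,v$ on $\mathbb D(2)$. We also have $0\le\omega\le1$ and $|\partial_i\omega|\le1$. Hence Cauchy's estimates give

$$|G_Z(\tau,u)|\le2^{N+1}N\,s\sup_{\mathbb D(2)}\|\xi_{Z,\tau}\| . \tag{4.7}$$

(i) By Lemma 4.1, the function $w(\tau):=W(\Psi_\tau)$ is differentiable on $[0,s]$ with bounded derivative, and

$$I(X)=\int_0^sq(\tau)w'(\tau)\,d\tau=\mathbb E\,w(T)-w(0).$$

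In cases (a) and (b), $w(T)=W(\Phi^+)$. In case (c), let $u$ have density $\omega$ and be independent of $b$. Then $u^b$ has density $\omega$ and is independent of $u_i$. So $\mathbb E\,W(\Phi^+)=\mathbb E\,w(T)$.

(ii) If $Z$ is a probe, regularity gives $|A_i[\Psi_\tau,Z]|\le1.1\,a_s$ on $\mathbb D(2)$. Every $Z\in P_p$ has the form $(\nu+1)Z'-\nu X_p$ with $Z',X_p\in\Theta_p$. By linearity and the choice of $s$,

$$s\|\xi_{Z,\tau}\|\le8\nu\Gamma^2\quad\text{on }\mathbb D(2).$$

Now (4.7) gives $|G_Z|\le\ell^{145N}$, and Hoeffding's inequality applies.

(iii) Here $|A_i[\Psi_\tau,Z]|\le e^{-\ell^3}$, so $\|\xi_{Z,\tau}\|\le3e^{\ell^2-\ell^3}$ on $\mathbb D(2)$. Apply (4.7).

(iv) The field $Y$ is defined near $p+\mathbb D(1/4)$. By forward invariance, $W(\varphi^Y_h\circ\Psi_\tau)\ge W(\Psi_\tau)$ for small $h>0$. Apply Lemma 4.1, multiply by $q(\tau)$ and integrate over $\tau$. □

**Lemma 4.5.** *Assume (H1). Whatever the bodies $P_p$ are at its start, an attempt ends with a cut or a success with probability at least $3/4$.*

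*Proof.* Since $1/\sigma$ is an integer, piecewise linear interpolation in each variable gives

$$\omega(u)=\sum_{c\in\sigma\mathbb Z^N}\omega(c)\,\omega\big((u-c)/\sigma\big).$$

So if $c$ is drawn as in Step 1 and $u$ independently has density $\omega$, then $c+\sigma u$ has density $\omega$. In particular, $\mathbb E\,W(\Psi)=W(\Phi)$.

Apply Lemma 4.2, with $d=\ell^2$ and $\lambda=\ell^{21}$, to the $\ell^8+3$ families $\{J[\Phi]\}$ and $\mathcal A_s[\Phi]$. Its assumptions hold by (4.3) and Lemma 4.3. The union $E$ of the exceptional sets has measure at most $c_N\ell^{-3}$, where $c_N$ depends only on $N$.

Suppose the cube $c+\sigma Q\subseteq Q$ contains a point $c'\notin E$. We have $3\sigma\le1/(100N\lambda)$. So on $c+\mathbb D(2\sigma)$, each member of each family differs from its value at $c'$ by at most $m(c')/50$. It follows that $m(c)\ge0.98\,m(c')$ and that $\Psi$ is regular. Therefore the attempt is abandoned in this round only if $c+\sigma Q\subseteq E$. This has probability at most $\int_E\omega\le c_N\ell^{-3}$.

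Let $W_k$ be $0$ if the attempt was abandoned in one of the first $k$ rounds, and $1$ if it ended with a cut in one of them. Otherwise let $W_k$ be the mass of the chart after $k$ rounds, kept constant after the last stage. By (H1), $W_0=1$.

Consider a round in which $\Psi$ is regular. If $I(X)\ge-\frac32\ell^{-3}$, Lemma 4.4(i) shows that the conditional expectation of $W_{k+1}$ is at least $W(\Psi)-\frac32\ell^{-3}$. Here we use that $b$ is independent of the test. If $I(X)<-\frac32\ell^{-3}$, Lemma 4.4(ii) shows that a cut occurs with probability at least $1-e^{-\ell}$. Altogether,

$$\mathbb E\,W_{k+1}\ge\mathbb E\,W_k-(c_N+2)\ell^{-3}.$$

By Lemma 4.3, the probability of a cut or a success equals $\mathbb E\,W_{\ell^2}$. This is at least $1-(c_N+2)/\ell\ge3/4$. □

**Theorem 4.6.** *Run $4\ell^{8N}$ attempts, keeping the bodies $P_p$ from one attempt to the next. For every Borel set $C$, this takes at most $\ell^{310N}$ queries. If (H1) and (H2) hold, then with probability at least $1/2$ it finds a point of $C$ whose first coordinate is at least $\ell$.*

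*Proof.* The query bound follows from Lemma 4.3. We now bound the number of cuts.

If $C$ does not meet $p+\mathbb D(1/4)$, then $\hat I=0$ in every test at $p$, and no cut occurs there. Otherwise $Y$ is holomorphic and bounded by $1$ on the open polydisc of radius $3/4$ about $p$. Its Taylor polynomial $Y_p$ of degree $\ell^3$ at $p$ then satisfies $\|Y-Y_p\|\le e^{-\ell^3}$ on $p+\mathbb D(1/4)$.

Let $B_p$ be the set of candidates $Z$ with $\|Z-Y_p\|\le e^{-\ell^3}$ on this polydisc. It is a homothetic copy of $P_p^0$ with ratio $e^{-\ell^3}/2$.

Call a test at $p$ *misleading* if $Y_p\in P_p$ and $\hat I(Y_p)<I(Y_p)-\ell^{-3}/2$. By Lemma 4.4(ii), the probability that some test is misleading is at most $4\ell^{8N+2}e^{-\ell}\le1/6$. Assume that none is. If $B_p\subseteq P_p$ before a test, then Lemma 4.4(iii) and (iv) give, for every $Z\in B_p$,

$$\hat I(Z)\ge\hat I(Y_p)-0.1\,\ell^{-3}\ge I(Y_p)-0.6\,\ell^{-3}\ge I(Y)-0.7\,\ell^{-3}>-\ell^{-3}.$$

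Hence $B_p\subseteq P_p$ throughout.

Consider a cut with probe $X=X_p+(Z_0-X_p)/(\nu+1)$, where $Z_0\in P_p$. This probe is the centroid of

$$\tfrac1{\nu+1}Z_0+\tfrac\nu{\nu+1}P_p\subseteq P_p,$$

a body whose volume is at least $\operatorname{vol}(P_p)/e$. The cut removes every $Z$ with $\hat I(Z)\le\hat I(X)$. By Grünbaum's inequality, it removes at least a fraction $e^{-2}$ of the volume of $P_p$.

Comparing with the volume of $B_p$, we find at most $e^2\nu(\ell^3+1)\le\ell^{4N+4}$ cuts at $p$. By Lemma 4.3, at most $\ell^{2N}$ nodes are used. So there are at most $\ell^{8N}$ cuts in total.

Consequently, if no test is misleading and no attempt succeeds, at least $3\ell^{8N}$ attempts end with neither a cut nor a success. By Lemma 4.5, the expected number of such attempts is at most $\ell^{8N}$. Markov's inequality now bounds the total failure probability by $1/3+1/6=1/2$. By Lemma 4.3, a successful attempt gives the required point. □

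## 5 Complexity Bounds

We return to Problem (2.1). The following theorem is our main result.

**Theorem 5.1.** *There is an absolute constant $c$ and, for each $n$, a constant $c_n$ and a randomized algorithm with the following properties. Its input consists of $x_0\in\mathbb R^n$ and numbers $0<r\le\rho\le M$, $\ 0<\varepsilon\le V$ and $0<\delta<1$. It makes at most*

$$c_n\,L^{cn}\log\frac2\delta\quad\text{queries, where}\quad L:=2+\frac M\rho\log\frac{2V}\varepsilon+\log\frac\rho r .$$

*Assume that (2.1) has a $(\rho,M)$-kernel, that $x_0+[-r,r]^n\subseteq K$, and that $f\le f^*+V$ on this cube. Then the algorithm returns an $\varepsilon$-optimal point with probability at least $1-\delta$.*

*Proof.* Put $N:=n+1$ and $\kappa:=M/\rho$. Let $\ell$ be the smallest integer exceeding both $L$ and $\ell_0(N)$. For $\beta\in\mathbb R$, define the Borel set

$$C^\beta:=\big\{(t,y)\in\mathbb R\times\mathbb R^n:\ x_0+\rho y\in K,\ \ f(x_0+\rho y)\le\beta+Ve^{-(t-1)/\kappa}\big\}.$$

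Membership in $C^\beta$ is decided by one query. A point of $C^\beta$ with $t\ge\ell$ gives a feasible point with $f\le\beta+\varepsilon/2$.

Let $\beta\ge f^*$. Then (H1) holds, because $e^{-\ell}\le r/\rho\le1$. Let $\eta$ be the kernel, and put

$$Y(t,y):=\big(1,\ \eta(x_0+\rho y)/M\big).$$

Following $Y$ for time $\tau$ amounts to following $\eta$ for time $\tau/\kappa$. By (3.1), along trajectories of $\eta$ starting in $K$,

$$f(x(t))-\beta\le e^{-t}\big(f(x(0))-\beta\big).$$

Hence (H2) holds. By Theorem 4.6, one run finds a feasible point with $f\le\beta+\varepsilon/2$ with probability at least $1/2$.

We now bisect. Start with $\beta_-:=f(x_0)-V$, $\ \beta_+:=f(x_0)$ and the incumbent $x_0$. Perform $k:=\lceil\log_2(2V/\varepsilon)\rceil$ steps. In each step, let $\beta$ be the midpoint of $[\beta_-,\beta_+]$ and make $\lceil\log_2(k/\delta)\rceil$ independent runs on $C^\beta$. If one succeeds, make the corresponding feasible point the incumbent and set $\beta_+:=\beta$. Otherwise set $\beta_-:=\beta$.

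The incumbent is always feasible and has value at most $\beta_++\varepsilon/2$. With probability at least $1-\delta$, every step with $\beta\ge f^*$ succeeds, so that $\beta_-\le f^*$ throughout. At the end $\beta_+-\beta_-\le\varepsilon/2$, and the incumbent is $\varepsilon$-optimal. The number of queries is at most

$$1+k\,\lceil\log_2(k/\delta)\rceil\,\ell^{310(n+1)}.$$

Since $k\le2L$, this has the stated form. □

If one wants only an asymptotic rate, the numerical bounds need not be known.

**Corollary 5.2.** *There is an absolute constant $c'$ and, for each $n$, a randomized algorithm whose only input is $x_0$, with the following property. Assume that (2.1) has a $(\rho,M)$-kernel for some $\rho$ and $M$, that $x_0\in int\,K$, and that $f$ is bounded above near $x_0$. Let $x^k$ be the best feasible point among the first $k$ queries. Then, almost surely,*

$$f(x^k)-f^*\le\exp\big(-k^{1/(c'n)}\big)\qquad\text{for all sufficiently large }k .$$

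*Proof.* For $j=2,3,\dots$, run the algorithm of Theorem 5.1 with

$$r=\rho=1/j,\qquad M=V=j,\qquad\varepsilon=e^{-j},\qquad\delta=2^{-j}.$$

Here $L\le3j^3$. So there is an absolute constant $c'$ such that, for large $j$, the runs up to the $j$th use at most $(j-1)^{c'n}$ queries in total. The assumptions of Theorem 5.1 hold for all large $j$. By the Borel–Cantelli lemma, almost surely only finitely many runs fail. Now take $j=\lceil k^{1/(c'n)}\rceil$. □

By Theorem 3.1, the corollary applies to bounded problems that are convex, or star-shaped at an optimal solution, in some analytic coordinates, provided the minimum is attained and $x_0$ is as stated. The coordinates are not given to the algorithm. By Theorem 3.2, it also applies to locally Lipschitz invex problems with an unknown analytic kernel.

Analyticity cannot be replaced by bounds on finitely many derivatives.

**Theorem 5.3.** *For all positive integers $k$ and $q$, there are $M,\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, and consider a randomized algorithm making at most $\varepsilon^{-q}$ queries. Then it fails, with probability at least $1/2$, to return an $\varepsilon$-optimal point of some problem in $\mathbb R^2$ such that:*

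(i) *$f(x)=x_2$ and $f^*=0$;*

(ii) *$K$ is compact and contains $[-\frac12,\frac12]\times[1,2]$;*

(iii) *there is a $C^\infty$ kernel whose derivatives of orders $0,\dots,k$ are bounded by $M$ within distance $1$ of $K$.*

*Proof.* Put

$$J:=\lfloor\varepsilon^{-q}\rfloor+1,\qquad h:=\varepsilon/J,\qquad y_j:=2\varepsilon-jh,\qquad\mu:=(q+1)(k+2).$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $U_1,\dots,U_J$ be independent and uniform on $[0,1]$. Define

$$\gamma(y):=h^{k+1}\sum_{j=1}^JU_j\,\chi\Big(\frac{y_{j-1}-y}h\Big),$$

$$K:=\{x\in\mathbb R^2:\ 0\le x_2\le2,\ |x_1-\gamma(x_2)|\le x_2^\mu\}.$$

Properties (i) and (ii) hold for $\varepsilon<1/2$. At each $y$, at most one term of $\gamma$ has a nonzero derivative of positive order. Hence the derivatives of $\gamma$ of orders $0,\dots,k+1$ are bounded independently of $\varepsilon$. So the kernel (3.2) satisfies (iii).

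Fix the random seed of the algorithm. We may assume that it makes exactly $J-1$ queries, and we treat its output as query number $J$. Consider a modified oracle that declares the $j$th query infeasible if its second coordinate is at most $y_j$, and answers correctly otherwise. The $j$th answer involves only $U_1,\dots,U_j$. So in the modified run, the $j$th query depends only on $U_1,\dots,U_{j-1}$.

Suppose the $j$th answer is wrong. Then the query lies in $K$ and has $0\le x_2\le y_j$. Given all the other $U_i$, this confines $h^{k+1}U_j$ to an interval of length at most $2(2\varepsilon)^\mu$. Thus some answer is wrong with probability at most

$$2J(2\varepsilon)^\mu h^{-(k+1)}=O(\varepsilon),$$

which is below $1/2$ for small $\varepsilon$.

If no answer is wrong, the modified run coincides with the true one. Since $y_J=\varepsilon$, the output is then either infeasible or has $x_2>\varepsilon$. Averaging over the seed gives a choice of $U_1,\dots,U_J$ on which the algorithm fails with probability at least $1/2$. □

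The last example shows that the local conditions of Definition 2.1 give no query bound on their own. Some global condition, such as (3.1), is needed.

**Example 5.1.** For $a\in[0,1]$ and $0<b<1/2$, let $f(x)=x_2$ and

$$K=\big([-\tfrac12,\tfrac12]\times[1,2]\big)\cup\big([a-b,a+b]\times[0,b]\big).$$

Then $K$ is locally star-shaped, and $f$ is semilocally convex, at the optimal solution $(a,0)$. Let $a$ be uniformly distributed. An algorithm making $k$ queries receives no information about $a$ until it hits the small rectangle. So it returns a feasible point with $f<1$ with probability at most $2b(k+1)$, which tends to $0$ with $b$.

## 6 Conclusions

We have shown that star-shapedness along an unknown analytic flow allows a constrained problem to be solved to accuracy $\varepsilon$ with $(\log(1/\varepsilon))^{O(n)}$ membership and value queries. This requires a feasible starting cube and bounds on the initial gap and on the kernel. It requires no continuity of the objective or of the constraint functions. Under bounds on only finitely many derivatives of the kernel, a power of $1/\varepsilon$ may be needed.

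The constants in our bound are large and have not been optimized, and we have not estimated the arithmetic cost of the algorithm. We do not know whether the exponent of $\log(1/\varepsilon)$ must grow with $n$, even for affine kernels.
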